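# Learning Alone in Time-Varying Zero-Sum Games: Tight Information-Theoretic and Computational Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m\times n$ zero-sum games that drift over $T$ rounds with second-order payoff variation $V_T$, under vector feedback. Anonymous (2027) showed that two players who know $V_T$ and follow a common probing schedule have average dynamic Nash equilibrium (NE) regret of order $(V_T/T)^{1/4}$, and proved a lower bound of order $(V_T/T)^{1/2}$. We determine what one player can guarantee against an **arbitrary opponent**, without knowing $V_T$. Information-theoretically, the optimal rate for slowly varying games is $mn\,(V_T/T)^{1/2}$ up to logarithms. The factor $mn$ is necessary for square games and for a wide range of other shapes. In polynomial time, the player can attain the exponent $1/4$. Under a standard cryptographic assumption, no polynomial-time learner attains a larger exponent, even with an arbitrary polynomial dependence on $m$ and $n$. Thus $1/2$ and $1/4$ are the exact information-theoretic and computational exponents of the same learning problem.

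## 1 Introduction

The value of a zero-sum game is a guarantee that each player can secure alone. In a fixed game this remains true when the payoffs are unknown: a no-regret learner collects the value on average, whatever the opponent does (Freund & Schapire, 1999).

When the matrix changes between rounds, the natural target is the sum of the per-round values. The distance from this target is the *dynamic NE regret* of Zhang et al. (2022). Their bounds depend on the motion of the equilibria or on the spread of the matrices around their mean. Anonymous (2027) showed that it suffices to control

$$V_T:=\sum_{t=2}^T\|A_t-A_{t-1}\|_{\max}^2 .$$

Their main theorem gives average dynamic NE regret $O\big(\frac{m+n}{T}+\sqrt{m+n}\,(V_T/T)^{1/4}\big)$. They also prove an $\Omega(\sqrt{V_T/T})$ lower bound, and PPAD-hardness for learners whose strategies move slowly. They ask whether the gap between the exponents can be closed, whether knowledge of $V_T$ can be removed, and whether hardness extends beyond stable learners.

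Their algorithm relies on cooperation, since each player learns the matrix only because the other cycles through its pure actions. We study the three questions without this assumption.

> *How closely can one player track the value of a drifting game against an arbitrary opponent, and how much of this is possible in polynomial time?*

### 1.1 Our results

Let $\mathrm{Reg}_{[T]}$ be the minimizer's total loss minus the sum of the values. If each player bounds its own version of this quantity, the dynamic NE regret is at most the larger of the two bounds.

**Theorem 1.1** (Informal; formal version in Theorem 3.2). *Under vector feedback, a deterministic learner that is not told $V_T$ guarantees, against every opponent,*

$$\frac{\mathrm{Reg}_{[T]}}{T}\le\widetilde O\left(mn\sqrt{\frac{V_T}{T}}+\frac{mn}{T}\right).$$

This doubles the exponent in the dynamic NE regret bound of Anonymous (2027), and it needs neither cooperation nor a variation budget. The dependence on the size of the game is also optimal.

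**Theorem 1.2** (Informal; formal version in Theorem 3.6). *For $m\le n\le e^{m/32}$ and small $V_T/T$, every learner can be forced to incur average regret $\Omega(mn\sqrt{V_T/T})$.*

With full-matrix feedback, playing a minimax strategy of the previous matrix gives $O(\sqrt{V_T/T}+1/T)$. The factor $mn$ is therefore the price of vector feedback.

The learner of Theorem 1.1 takes time $T^{O(mn)}$. Our third result identifies the best exponent in polynomial time.

**Theorem 1.3** (Informal; formal versions in Theorems 4.1 and 4.5). *A polynomial-time learner that is not told $V_T$ guarantees, against every opponent,*

$$\frac{\mathrm{Reg}_{[T]}}{T}\le\widetilde O\left(\sqrt m\left(\frac{V_T}{T}\right)^{1/4}+\frac mT\right).$$

*If polynomial-size formulas can compute pseudorandom functions, then no polynomial-time learner improves the exponent $1/4$ by a constant, even at the cost of a factor polynomial in $m$ and $n$.*

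The assumption follows from the hardness of factoring Blum integers, and also from decisional Diffie–Hellman. The theorem does not restrict how the learner moves. This matters because stable learners already fail on $2\times2$ games with unlimited computation (Proposition 4.6). On our hard instances, unlimited computation does improve the rate.

**Why an arbitrary opponent?** In a zero-sum game, a player has little reason to trust that its opponent will reveal the payoffs on schedule. A unilateral guarantee needs no such trust. It cannot bound the duality gap, which depends on both strategies, but it can be added to any cooperative duality-gap guarantee (Corollary 4.2). Our lower bounds concern unilateral guarantees and do not apply to cooperating pairs.

### 1.2 Related work

The closest work is Anonymous (2027), whose model and variation measure we adopt. Cardoso et al. (2019) compete with the value of the average game. Zhang et al. (2022), Anagnostides et al. (2023) and Hadiji et al. (2024) give tracking guarantees under further regularity, such as slowly moving solutions. Against an arbitrary opponent, restarting a no-regret algorithm as in Besbes et al. (2015) yields the exponent $1/6$.

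Regret against the value of a *fixed* game has been studied under several kinds of noisy feedback (O'Donoghue et al., 2021; Maiti et al., 2025; Y. Zhang, 2026). Liu et al. (2026) consider a nonstationary opponent in a fixed Markov game. Appendix A records the origins of our techniques.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the probability simplex, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The convex hull of the columns of $W$ is $\mathrm{conv}(W)$. Vector inequalities are coordinatewise, and logarithms are natural unless marked. The notation $\widetilde O$ hides logarithmic factors.

**Time-varying zero-sum games.** There are $T\ge2$ rounds, with matrices $A_t\in[-1,1]^{m\times n}$. The learner is the minimizer and knows $m$, $n$ and $T$. In round $t$ it chooses $x_t\in\Delta_m$, and the opponent chooses $y_t\in\Delta_n$. The learner then observes only

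$$g_t:=A_ty_t .$$

With $\mathrm{val}(A):=\min_{x\in\Delta_m}\max_{y\in\Delta_n}x^\top Ay$, define

$$\mathrm{Reg}_{[T]}:=\sum_{t=1}^T\big(\langle x_t,g_t\rangle-\mathrm{val}(A_t)\big),\qquad \text{DynNE-Reg}_{[T]}:=|\mathrm{Reg}_{[T]}| .$$

The duality gap of round $t$ is $\max_j(A_t^\top x_t)_j-\min_i(A_ty_t)_i$. The function $\mathrm{val}$ is $1$-Lipschitz in $\|\cdot\|_{\max}$.

Our upper bounds hold for every realized sequence, even if $A_t$ and $y_t$ depend on $x_t$. Our lower bounds use sequences fixed before play.

**Payoff variation.** We prove the upper bounds in terms of the first-order variation, which is stronger by Cauchy–Schwarz:

$$L_T:=\sum_{t=2}^T\|A_t-A_{t-1}\|_{\max}\le\sqrt{TV_T}. \tag{1}$$

## 3 Information-Theoretic Bounds

The learner cannot estimate $A_t$, since the opponent may conceal most of it forever. Section 3.1 instead aggregates all candidate matrices, favoring those that explain the feedback and have small value. Section 3.2 shows that an opponent can make the learner pay separately for a constant fraction of the entries.

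### 3.1 Information-theoretic upper bound

Our learners combine *experts*. Before round $t$, an expert announces a strategy $x$ and a *promise* $u\in\mathbb R$. After the round it receives a *penalty* $c\ge0$ satisfying

$$\langle x,g_t\rangle\le u+c. \tag{2}$$

Averaging triples $(x,u,c)$ preserves (2). The next lemma aggregates experts at a cost proportional to the spread of their penalties. The promises contribute no cost because they are known in advance.

**Lemma 3.1.** *Suppose $K$ experts have promises $u_t\in\mathbb R^K$ and penalties $c_t\in\mathbb R_{\ge0}^K$, with $\max_ic_{t,i}-\min_ic_{t,i}\le r$ in every round. Fix $r>0$ and $0<\kappa\le\lambda\le2$. There is a deterministic rule that chooses $p_t\in\Delta_K$ after seeing $u_t$ and before seeing $c_t$, such that for every interval $I\subseteq[T]$ and every $i\in[K]$,*

$$\sum_{t\in I}\langle p_t,\,u_t+(\lambda-\kappa)c_t\rangle\le\sum_{t\in I}(u_{t,i}+\lambda c_{t,i})+\frac{2r}{\kappa}\log(4KT).$$

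Every matrix $M\in[-1,1]^{m\times n}$ defines an expert. It plays a minimax strategy of $M$, promises $\mathrm{val}(M)$, and receives the penalty

$$c_t(M):=\min_{y\in\Delta_n}\|My-g_t\|_\infty .$$

This satisfies (2). Moreover, $c_t$ is $1$-Lipschitz in $\|\cdot\|_{\max}$, takes values in $[0,2]$, and vanishes at $A_t$.

We arrange these experts in a tree of depth $h=\lceil\log_2T\rceil$. Let $r_j=2^{-j}$, and let $\mathcal G_j$ consist of the matrices in $[-1,1]^{m\times n}$ whose entries are multiples of $r_j$. The root has label $0$. A node of depth $j-1$ with label $M$ has one child for each label $M'\in\mathcal G_j$ with $\|M'-M\|_{\max}\le3r_j$. Different nodes may have equal labels. Put $\lambda_j=\frac32+\frac{j}{2h}$.

> **Algorithm 1**
>
> Each leaf is the expert defined by its label. Each node of depth $j-1$ runs the rule of Lemma 3.1 on its children, with $r=12r_j$, $\lambda=\lambda_j$ and $\kappa=1/(2h)$.
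>
> In each round $t$:
> 1. From the leaves upward, each internal node computes its weights $p_t$ and announces the weighted averages of its children's strategies and promises.
> 2. Play the strategy of the root and observe $g_t$.
> 3. From the leaves upward, each internal node takes the $p_t$-average of its children's penalties as its own penalty and updates its rule.

**Theorem 3.2.** *For every payoff sequence and every opponent, Algorithm 1 satisfies*

$$\mathrm{Reg}_{[T]}\le3+48h\,\big(2mn+\log(4T)\big)\,(1+4hL_T).$$

*In particular,*

$$\frac{\mathrm{Reg}_{[T]}}T=O\left((mn+\log T)\log^2T\,\left(\sqrt{\frac{V_T}T}+\frac1T\right)\right).$$

*Proof sketch.* Rounding $A_t$ lazily at each scale gives a root-to-leaf path whose node of depth $j$ changes $O(L_T/r_j)$ times. By Lemma 3.1, each change costs $\widetilde O(mn\,r_j)$. Every level therefore contributes $\widetilde O(mn(1+L_T))$. Appendix B.2 gives the proof. □

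**Corollary 3.3.** *If both players use Algorithm 1, the same bounds hold for $\text{DynNE-Reg}_{[T]}$.*

*Proof.* The maximizer runs the algorithm on $-A_t^\top$. Since $\mathrm{val}(-A^\top)=-\mathrm{val}(A)$, its guarantee bounds $-\mathrm{Reg}_{[T]}$. □

### 3.2 Information-theoretic lower bound

Both of our lower bounds use one construction. A slowly moving column rewards the learner for moving in a test direction. Hidden columns determine whether that direction is safe.

**Definition 3.4.** Fix $\beta,\theta\in(0,1]$, bits $b_1,\dots,b_P$, and *tests* $s_1,\dots,s_P\in[-1,1]^m$ whose last coordinates are zero. A *$(\beta,\theta)$-wall* is a matrix $W\in[-\frac12,\frac12]^{m\times(n-1)}$ with a zero last row and a zero column, such that:

- if $b_p=0$, some $x\in\Delta_m$ has $W^\top x\le0$ and $\langle x,s_p\rangle\ge\beta$;
- if $b_p=1$, then $\theta s_p\in\mathrm{conv}(W)$.

Given a wall and an integer $R\ge1$, set $H=\lceil12R/\beta\rceil$ and $\epsilon=\theta/(2H)$. The *test sequence* consists of $P$ periods of $H+2R$ rounds each. In period $p$ the matrix is

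$$A_t=\big[\,-\epsilon_ts_p\ \big|\ W-\epsilon\mathbf 1\mathbf 1^\top\,\big]\in[-1,1]^{m\times n}.$$

Draw $\tau_p$ uniformly from $[H]$ if $b_p=1$, and uniformly from $\{H+1,\dots,2H\}$ if $b_p=0$, using fresh randomness for each period. The coefficient $\epsilon_t$ rises from $0$ to $\epsilon$ in $R$ equal steps. It then stays at $\epsilon$ for $\min\{\tau_p,H\}$ *active* rounds, falls to $0$ in $R$ equal steps, and remains $0$ until the period ends.

The opponent plays the first column, with one exception. If $b_p=1$, then in active round number $\tau_p$ it mixes the other columns to produce

$$g_t=\epsilon(2H-\tau_p)\,s_p-\epsilon\mathbf 1. \tag{3}$$

This is possible because $0\le\epsilon(2H-\tau_p)\le\theta$, and both $0$ and $\theta s_p$ lie in $\mathrm{conv}(W)$.

**Lemma 3.5.** *Consecutive matrices of the test sequence differ by at most $\theta/(2HR)$ in $\|\cdot\|_{\max}$. The feedback is determined by the parameters, the tests and the times $\tau_p$, without further reference to $W$. For any learner, the regret over the sequence is at least*

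$$Y:=\sum_t\langle x_t,g_t\rangle+\epsilon\beta H\cdot|\{p:b_p=0\}| .$$

*If the bits are independent and uniform, and independent of the learner's initial state and randomness, then $\mathbb E[Y]\ge P\beta\theta/8$.*

**Theorem 3.6.** *Let $12\le m\le n\le e^{m/32}$, $T\ge3(mn)^2$ and $0<V\le T/(mn)^5$. For every learner, possibly randomized and informed of $V$, there are fixed sequences $(A_t)$ and $(y_t)$ with $V_T\le V$ and*

$$\frac{\mathbb E[\mathrm{Reg}_{[T]}]}T\ge c\,mn\sqrt{\frac VT},$$

*where $c>0$ is an absolute constant.*

*Proof sketch.* We build a wall with $\Theta(mn)$ independent bits, each stored in one entry of order $\rho$. Testing a bit costs the learner $\Omega(\rho)$ and reveals nothing about the others. All the bits can then be redrawn together with total first-order variation $O(\rho)$. Appendix B.4 gives the proof. □

For $V\ge1/T$ in this range, Theorems 3.2 and 3.6 match up to a factor $O(\log^3T)$.

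## 4 Efficient Learning and Computational Hardness

### 4.1 A polynomial-time learner

The set of matrices that explain a feedback vector need not be convex. For an efficient learner we drop the matrix and search directly over pairs $(x,u)$, on which the condition $\langle x,g_t\rangle\le u$ is linear.

**Theorem 4.1.** *There is a deterministic polynomial-time learner, using only $m$ and $T$ as parameters, such that for every payoff sequence and every opponent,*

$$\mathrm{Reg}_{[T]}=O\left(m\log T+\sqrt{mTL_T\log\left(2+\frac{mT}{L_T}\right)}\right),$$

*where the second term is zero if $L_T=0$. Consequently,*

$$\frac{\mathrm{Reg}_{[T]}}T=O\left(\frac{m\log T}T+\sqrt{m\log\left(2+m\sqrt{T/V_T}\right)}\,\left(\frac{V_T}T\right)^{1/4}\right).$$

*Without the restriction on running time, a single learner attains the minimum of this bound and that of Theorem 3.2, up to a constant factor.*

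*Proof sketch.* Suppose that one pair $(x^*,u^*)$ satisfies all the linear conditions of an $H$-round block. A Newton-type method then loses only $O(m\log(1+H))$ more than $Hu^*$. We restart this method at every dyadic block length and combine the copies by Lemma 3.1. Appendix C.1 gives the proof. □

For fixed $m$, the bound on the average regret tends to zero whenever $V_T=o(T)$. Either learner can also protect a cooperative protocol.

**Corollary 4.2.** *Suppose a two-player protocol has cumulative duality gap at most a known number $G$ on a class of payoff sequences. It can be modified so that self-play on that class is unchanged, while each player has regret at most $G+2$ plus the bound of Theorem 4.1 against every opponent and on every sequence.*

*Proof.* The minimizer runs the learner of Theorem 4.1 in the background on the observed feedback, obtaining strategies $\tilde x_t$. It switches to them permanently once $\sum_{s\le t}\langle x_s-\tilde x_s,g_s\rangle>G$. Each term is at most $2$, so its total loss exceeds that of the background learner by at most $G+2$. The maximizer acts symmetrically. Each term is also at most the duality gap of its round, so neither player switches in self-play on the class. □

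Applied to the algorithm of Anonymous (2027), this keeps their duality-gap bound and adds a guarantee against arbitrary opponents.

### 4.2 From formulas to computational hardness

A *formula* is a binary tree of AND and OR gates whose leaves carry literals.

**Assumption 4.3.** There is a family of keyed functions $F_{\mathsf{key}}:\{0,1\}^k\to\{0,1\}$ with two properties. First, for a fixed polynomial $N(k)$, every function in the family has a formula with at most $N(k)$ nodes. Second, every probabilistic polynomial-time oracle algorithm has advantage $k^{-\omega(1)}$ in distinguishing a randomly keyed function from a uniformly random function.

Naor & Reingold (2004) construct pseudorandom functions in $\mathsf{TC}^0$ from either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers. Functions in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ have polynomial-size formulas, so either assumption implies Assumption 4.3.

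The next lemma stores the whole truth table of a formula in a small wall.

**Lemma 4.4.** *Let $m=N+2k+1$ and $n=2N+2k+2$. There are explicit tests $(s_\xi)_{\xi\in\{0,1\}^k}$, depending only on $N$ and $k$, with the following property. For every formula $F$ on $k$ variables with at most $N$ nodes, the bits $b_\xi=F(\xi)$ admit a $(\beta,\theta)$-wall with*

$$\beta=\frac1{N(N+k)},\qquad\theta=\frac1{2k+2}.$$

**Theorem 4.5.** *Suppose Assumption 4.3 holds. Consider a randomized learner whose running time is polynomial in $m$, $n$, $T$ and the bit length of its rational feedback. For every $\alpha\in(0,1]$ and $\gamma>0$, there are infinitely many $T$ for which some fixed sequences $(A_t)$ and $(y_t)$ satisfy*

$$m,n\le T^\gamma,\qquad V_T\le T^{1-\alpha},\qquad\frac{\mathbb E[\mathrm{Reg}_{[T]}]}T\ge T^{-\alpha/4-\gamma}.$$

*Proof sketch.* Run the test sequence on the wall of a pseudorandom function. The wall never needs to be redrawn, because an efficient learner cannot predict its next bit. The feedback can be generated from oracle access to the function, so a learner with smaller regret would give a distinguisher. Appendix C.3 gives the proof. □

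On these instances Algorithm 1 has average regret at most $\widetilde O(T^{-\alpha/2+2\gamma})$, and the polynomial-time learner has at most $\widetilde O(T^{-\alpha/4+\gamma/2})$. Since $\gamma$ is arbitrary, this proves the separation and the optimality of the exponent $1/4$.

By comparison, the stability condition of Anonymous (2027), $\sum_t\|x_t-x_{t-1}\|_1=O(T^{1-\delta})$, is an obstacle regardless of running time.

**Proposition 4.6.** *For $0\le S\le T/2-2$, there is a sequence of $2\times2$ games with $V_T\le16(S+2)$ on which every strategy sequence with $\sum_{t=2}^T\|x_t-x_{t-1}\|_1\le S$ has $\mathrm{Reg}_{[T]}\ge T/2$, whatever the opponent plays.*

## 5 Conclusion

One player can secure the value of a slowly drifting game at the rate $mn\sqrt{V_T/T}$, and this is optimal up to logarithms in the range of Theorem 3.6. Under Assumption 4.3, polynomial time halves the exponent.

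We have not determined the logarithmic factors, the best dependence on $m$ in polynomial time, or the dependence on the game size when the drift is fast. It is also open whether general one-way functions suffice for the hardness result.

## A Further Related Work

**Aggregating models.** Lemma 3.1 combines fixed share (Herbster & Warmuth, 1998) with optimism (Rakhlin & Sridharan, 2013). Trees of experts with scale-dependent rates appear in metrical task systems (Bartal et al., 1997) and in algorithmic chaining (Cesa-Bianchi et al., 2017). Following consistent models without identifying the true one is used in online control (Ho et al., 2021; Yu et al., 2023). Favoring models with a good optimal value goes back to Kumar & Becker (1982); see also T. Zhang (2022).

**Efficient learners.** Lemma C.1 adapts the approximate-leader method of Hazan et al. (2007). Its use of a sign condition to absorb the quadratic term follows Sakaue et al. (2025). Restarting under a variation budget follows Besbes et al. (2015). Monitoring a self-play algorithm to make it robust is a standard device; see, for example, Syrgkanis et al. (2015).

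**Hardness.** Cryptographic obstacles to learning are classical (Kearns & Valiant, 1994), as is the encoding of Boolean inference by linear inequalities (Dobkin et al., 1979). Our reduction must additionally use only bounded convex combinations of columns, and it must hide the formula from a learner that sees whole loss vectors.

## B Omitted Proofs of Section 3

### B.1 Proof of Lemma 3.1

Set $\eta=\kappa/(2r)$ and $\ell_t=u_t+\lambda c_t$, and let $w_1$ be uniform on $[K]$. With exponentials taken coordinatewise, define

$$p_{t,i}=\frac{w_{t,i}e^{-\eta u_{t,i}}}{\langle w_t,e^{-\eta u_t}\rangle},\qquad Z_t=\langle w_t,e^{-\eta\ell_t}\rangle,\qquad w_{t+1,i}=\Big(1-\frac1T\Big)\frac{w_{t,i}e^{-\eta\ell_{t,i}}}{Z_t}+\frac1{KT}.$$

Then $Z_t=\langle w_t,e^{-\eta u_t}\rangle\,\langle p_t,e^{-\eta\lambda c_t}\rangle$. The first factor satisfies

$$-\log\langle w_t,e^{-\eta u_t}\rangle=\eta\langle p_t,u_t\rangle+\mathrm{KL}(p_t\|w_t)\ge\eta\langle p_t,u_t\rangle .$$

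For the second, let $c'_i=c_{t,i}-\min_jc_{t,j}$. Since $0\le c_i'\le\min\{r,c_{t,i}\}$, we have $(c'_i)^2\le rc_{t,i}$. Using $-\log z\ge1-z$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get

$$-\log\langle p_t,e^{-\eta\lambda c_t}\rangle\ge\eta\lambda\langle p_t,c_t\rangle-\frac{\eta^2\lambda^2}2\sum_ip_{t,i}(c'_i)^2\ge\eta(\lambda-\kappa)\langle p_t,c_t\rangle .$$

The last step uses $\eta\lambda^2r/2\le\kappa$. Hence

$$-\log Z_t\ge\eta\langle p_t,u_t+(\lambda-\kappa)c_t\rangle. \tag{4}$$

Every weight lies in $[1/(KT),1]$, and $(1-1/T)^{|I|}\ge1/4$. Iterating the update over $I$ therefore gives

$$1\ge\frac1{4KT}\prod_{t\in I}\frac{e^{-\eta\ell_{t,i}}}{Z_t}.$$

Take logarithms, apply (4), and divide by $\eta$. □

### B.2 Proof of Theorem 3.2

**The lemma applies at every node.** A node of depth $j-1$ has at most $7^{mn}$ children. The labels of the leaves below it are within $\sum_{i\ge j}3r_i\le6r_j$ of its own label. The penalties of these leaves therefore lie in an interval of length $12r_j$. The penalties of its children are averages of these, so they lie in the same interval.

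Put $\Lambda=2mn+\log(4T)\ge\log(4\cdot7^{mn}T)$. The additive term of Lemma 3.1 at this node is at most $48h\Lambda r_j$.

**A comparison path.** For each $j\in[h]$, define $M^j_t\in\mathcal G_j$ as follows. Let $M^j_1$ be a nearest point of $\mathcal G_j$ to $A_1$. For $t\ge2$, keep $M^j_t=M^j_{t-1}$ if this matrix is within $r_j$ of $A_t$, and otherwise choose a nearest point to $A_t$. Set $M^0_t=0$.

For all $j$ and $t$ we have $\|M^j_t-A_t\|_{\max}\le r_j$. It follows that $\|M^j_t-M^{j-1}_t\|_{\max}\le3r_j$. These matrices thus label a root-to-leaf path $\nu^0_t,\dots,\nu^h_t$.

A newly chosen point is within $r_j/2$ of the current matrix, so the payoff sequence travels more than $r_j/2$ before the point changes again. Hence $M^j_t$ changes at most $2L_T/r_j$ times. The node $\nu^j_t$ changes only when one of $M^1_t,\dots,M^j_t$ changes, which happens at most $\sum_{i\le j}2L_T/r_i\le4L_T/r_j$ times.

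**Summing over levels.** Write $u_t(\nu)$ and $c_t(\nu)$ for the promise and penalty of node $\nu$, and let

$$Q_j:=\sum_{t=1}^T\big(u_t(\nu^j_t)+\lambda_jc_t(\nu^j_t)\big).$$

On each maximal interval where $\nu^j_t$ is constant, its parent $\nu^{j-1}_t$ is constant too. Apply Lemma 3.1 to that parent on that interval. Since $\lambda_j-\kappa=\lambda_{j-1}$, summing over the intervals gives

$$Q_{j-1}\le Q_j+\Big(1+\frac{4L_T}{r_j}\Big)48h\Lambda r_j .$$

At the leaves, $\mathrm{val}(M^h_t)\le\mathrm{val}(A_t)+r_h$ and $c_t(M^h_t)\le r_h$, while $\lambda_h=2$ and $r_h\le1/T$. So $Q_h\le\sum_t\mathrm{val}(A_t)+3$. Summing over $j$ and using $\sum_{j\ge1}r_j\le1$,

$$Q_0\le\sum_t\mathrm{val}(A_t)+3+48h\Lambda(1+4hL_T). \tag{5}$$

The root satisfies (2) and $\lambda_0\ge1$, so the learner's total loss is at most $Q_0$. This proves the first bound, and (1) gives the second. □

### B.3 Proof of Lemma 3.5

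Only the first column moves. Its coefficient changes by at most $\epsilon/R=\theta/(2HR)$ per round and is zero at the end of each period. This gives the variation bound. The feedback is either $-\epsilon_ts_p$ or the vector (3), and neither expression involves $W$.

Playing the last row shows that $\mathrm{val}(A_t)\le0$ in every round. If $b_p=0$, period $p$ has $H$ active rounds. In each of them, the strategy from Definition 3.4 loses at most $-\epsilon\beta$ against the first column and at most $-\epsilon$ against the others. So $\mathrm{val}(A_t)\le-\epsilon\beta$ in those rounds, and the regret is at least $Y$.

Now let the bits be independent and uniform. The times $\tau_p$ are then independent and uniform on $[2H]$. For $i\in[H]$, active round $i$ of period $p$ occurs exactly when $\tau_p\ge i$. Its feedback is

$$g_t=\epsilon\zeta s_p-\epsilon\,\mathbb I\{\tau_p=i\}\,\mathbf 1,\qquad\zeta=(2H-i)\,\mathbb I\{\tau_p=i\}-\mathbb I\{\tau_p>i\}.$$

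The earlier feedback is the same for all values $\tau_p\ge i$. Conditionally on $\tau_p\ge i$ and on $x_t$, the time $\tau_p$ is therefore uniform on $\{i,\dots,2H\}$, and $\zeta$ has mean zero. It follows that the expected total loss in the active rounds of a period is at least $-\epsilon$.

The loss is at least $-\epsilon$ in each of the $2R$ rounds in which the coefficient moves, and it is zero in the remaining rounds. Since $2R+1\le3R\le\beta H/4$,

$$\mathbb E[Y]\ge P\epsilon\Big(\frac{\beta H}2-2R-1\Big)\ge\frac{P\epsilon\beta H}4=\frac{P\beta\theta}8. \qquad\square$$

### B.4 Proof of Theorem 3.6

Put $a=\lfloor(m-1)/3\rfloor\ge m/4$, $n'=\lfloor n/2\rfloor$ and $P=an'$. Then $mn/12\le P\le mn/6$. Set

$$\rho=P^2\sqrt{V/T}\le(mn)^{-1/2}\le1/m .$$

Choose words $\sigma^1,\dots,\sigma^{n'}\in\{0,1\}^a$ at pairwise Hamming distance at least $a/4$. A greedy choice succeeds: by Hoeffding's inequality each word excludes at most an $e^{-a/8}$ fraction of the cube, and $n'\le e^{a/8}$.

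**The wall.** Name $3a$ of the first $m-1$ standard basis vectors of $\mathbb R^m$ as $e_i$ for $i\in[a]$ and $f_{l,\omega}$ for $l\in[a]$, $\omega\in\{0,1\}$. Let $d_j=\sum_lf_{l,1-\sigma^j_l}$. For bits $b_{ij}$ with $i\in[a]$ and $j\in[n']$, define

$$s_{ij}=\tfrac14e_i-d_j,\qquad W_j=\rho\Big(\tfrac14\sum_ib_{ij}e_i-d_j\Big).$$

The columns of $W$ are the $n'$ vectors $W_j$, the $a$ vectors $-e_i/2$, and $n-1-n'-a\ge1$ zero vectors.

If $b_{ij}=1$, then

$$\frac\rho2s_{ij}=\frac12W_j+\sum_{i'\ne i}\frac{\rho b_{i'j}}4\Big(-\frac{e_{i'}}2\Big).$$

The coefficients sum to at most $\frac12+\frac{a\rho}4\le1$, and a zero column takes the remaining weight.

If $b_{ij}=0$, take $x=\frac12e_i+\frac1{2a}\sum_lf_{l,\sigma^j_l}$. Then $\langle x,s_{ij}\rangle=1/8$ and $\langle x,W_j\rangle=0$. For $j'\ne j$, the distance condition gives $\langle x,d_{j'}\rangle\ge1/8$, so $\langle x,W_{j'}\rangle\le0$. The remaining columns are nonpositive. Thus $W$ is a $(1/8,\rho/2)$-wall.

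**Epochs.** Take $R=P$, so that $H=96P$. An epoch first runs the test sequence with independent uniform bits, which takes $98P^2$ rounds. During $P^2$ further rounds, $W$ moves linearly to the wall of a fresh set of bits. In these rounds the first column is zero and the opponent plays it. The feedback is then zero and the value is at most zero. So these rounds reveal nothing and contribute nonnegative regret.

An epoch has $99P^2\le T$ rounds. Run $\lfloor T/(99P^2)\rfloor$ epochs. Afterwards, keep the matrix fixed and let the opponent play the zero first column.

Every step changes the matrix by at most $\rho/P^2=\sqrt{V/T}$, so $V_T\le V$ for every realization. By Lemma 3.5, each epoch has expected regret at least $P\rho/128$. Hence

$$\mathbb E[\mathrm{Reg}_{[T]}]\ge\frac T{198P^2}\cdot\frac{P\rho}{128}=\Omega\big(mn\sqrt{TV}\big).$$

The construction does not depend on the learner's actions. By averaging, we can fix all the bits and all the times $\tau_p$. □

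## C Omitted Proofs of Section 4

### C.1 Proof of Theorem 4.1

We first describe an expert for one block. It announces $z_t=(x_t,u_t)\in\mathcal K:=\Delta_m\times[-1,1]$. With $a_t=(g_t,-1)$, its penalty is $c_t=\max\{0,\langle a_t,z_t\rangle\}\in[0,2]$, so (2) holds. Define

$$q_t(z)=\begin{cases}4\langle a_t,z-z_t\rangle+\frac12\langle a_t,z-z_t\rangle^2&\text{if }c_t>0,\\0&\text{otherwise.}\end{cases}$$

The point $z_t$ minimizes, over $z=(x,u)\in\mathcal K$, the function

$$\Phi_t(z)=\tfrac12\|z\|_2^2+tu+\sum_{s<t}q_s(z).$$

**Lemma C.1.** *If $z^*=(x^*,u^*)\in\mathcal K$ satisfies $\langle x^*,g_t\rangle\le u^*$ for all $t\in[H]$, then*

$$\sum_{t=1}^H(u_t+2c_t)\le Hu^*+9(m+1)\log(1+H).$$

*Proof.* Let $\Psi_t=\Phi_t+q_t$ and $\Psi_0(z)=\frac12\|z\|_2^2$. The Hessian of $\Psi_t$ is

$$S_t=I+\sum_{s\le t:\,c_s>0}a_sa_s^\top .$$

All minima below are over $\mathcal K$. Since $\Phi_t(z)=\Psi_{t-1}(z)+u$, we have $\min\Phi_t\ge\min\Psi_{t-1}+u_t$.

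If $c_t=0$, then $\Psi_t=\Phi_t$. If $c_t>0$, the optimality of $z_t$ gives, for every $z=z_t+d\in\mathcal K$,

$$\Psi_t(z)\ge\min\Phi_t+4\langle a_t,d\rangle+\tfrac12d^\top S_td\ge\min\Phi_t-8a_t^\top S_t^{-1}a_t .$$

In such a round, $a_t^\top S_t^{-1}a_t=1-\det S_{t-1}/\det S_t\le\log(\det S_t/\det S_{t-1})$. Also $\mathrm{tr}\,S_H\le(m+1)(1+H)$, so $\log\det S_H\le(m+1)\log(1+H)$. Summing over rounds,

$$\sum_tu_t\le\Psi_H(z^*)+8(m+1)\log(1+H).$$

When $c_t>0$, the number $\delta_t=\langle a_t,z_t-z^*\rangle$ lies in $[c_t,4]$. Thus $q_t(z^*)=-4\delta_t+\delta_t^2/2\le-2c_t$. It follows that $\Psi_H(z^*)\le1+Hu^*-2\sum_tc_t$, which proves the lemma. □

**Restarts.** For each $H\in\{1,2,4,\dots,2^h\}$, run an expert that restarts this method every $H$ rounds. Consider a block with first matrix $A$ and internal first-order variation $L'$. Let $x^*$ be a minimax strategy of $A$, and let $u^*=\min\{1,\mathrm{val}(A)+L'\}$. Throughout the block,

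$$\langle x^*,g_t\rangle\le u^*\le\mathrm{val}(A_t)+2L' .$$

Summing Lemma C.1 over the blocks, expert $H$ satisfies

$$\sum_{t=1}^T(u_t+2c_t)\le\sum_t\mathrm{val}(A_t)+2HL_T+9\lceil T/H\rceil(m+1)\log(1+H). \tag{6}$$

**Aggregation.** Combine the $h+1$ experts by Lemma 3.1 with $r=2$, $\lambda=3/2$ and $\kappa=1/2$, and play their weighted average strategy. By (2), for every $H$ the regret is at most the last two terms of (6) plus $O(\log T)$.

If $L_T=0$, compare with $H=2^h$. Otherwise set

$$\ell=\log(2+mT/L_T),\qquad H^*=\sqrt{mT\ell/L_T}.$$

We have $H^*>1/2$ because $L_T\le2T$. Compare with the smallest power of two $H$ that is at least $\min\{H^*,T\}$. Then $H\le2H^*$, so $2HL_T\le4\sqrt{mTL_T\ell}$.

If $H^*\ge T$, the last term of (6) is $O(m\log T)$. If $H^*<T$, then $\log(1+H)=O(\ell)$, and that term is $O(mT\ell/H^*)=O(\sqrt{mTL_T\ell})$. This proves the first bound. The second follows from (1), since $L\mapsto L\log(2+mT/L)$ is increasing.

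To attain the bound of Theorem 3.2 at the same time, add the root of Algorithm 1 as one more expert. Its penalties lie in $[0,2]$, and (5) bounds its total $\sum_t(u_t+\frac32c_t)$.

**Running time.** Without that extra expert, each round solves $h+1$ strictly convex quadratic programs in dimension $m+1$. Each solution satisfies a linear system whose matrix depends only on the feedback and the active constraints, and whose right-hand side is affine in earlier solutions. For rational feedback, a common denominator of the solutions therefore gains only polynomially many bits per round.

Up to normalization, the weights of Lemma 3.1 follow a linear recursion with positive coefficients. Computing the exponentials to relative accuracy $T^{-3}$ changes each $p_t$ by $O(T^{-2})$ in $\ell_1$. The experts do not use $p_t$, so on any feedback sequence the regret changes by $O(1/T)$. □

### C.2 Proof of Lemma 4.4

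Use standard basis vectors $e_1,\dots,e_N$ for the nodes, with the root numbered $1$, and $f_\ell$ for the $2k$ literals. The last coordinate is unused. Define

$$s_\xi=\frac1Ne_1-\sum_{\ell\text{ true at }\xi}f_\ell .$$

Let $2W$ have the following columns:

- $e_v-e_{v'}-e_{v''}$, for each AND node $v$ with children $v',v''$;
- $e_v-e_{v'}$ and $e_v-e_{v''}$, for each OR node $v$ with children $v',v''$;
- $e_v-f_\ell$, for each leaf $v$ carrying the literal $\ell$;
- $-f_\ell$, for each literal $\ell$.

These are at most $2N+2k$ columns. Pad with zero columns to reach $n-1=2N+2k+1$.

**Case $F(\xi)=0$.** Let $x$ be uniform on the nodes and literals that are false at $\xi$. A false AND node has a false child, a false OR node has two false children, and a false leaf carries a false literal. True nodes have no mass. Hence $W^\top x\le0$. The support of $x$ has at most $N+k$ elements and contains the root, so $\langle x,s_\xi\rangle\ge1/(N(N+k))$.

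**Case $F(\xi)=1$.** Starting from the root, select both children of every selected AND node and one true child of every selected OR node. All selected nodes are true. Add the corresponding columns of $2W$, one for each selected node. Every node other than the root cancels, leaving

$$e_1-\sum_{\ell\text{ true at }\xi}n_\ell f_\ell ,$$

where $n_\ell\le N$ counts the selected leaves carrying $\ell$.

Now add $N-n_\ell$ copies of $-f_\ell$ for each true literal $\ell$. The result is $Ns_\xi$, which no longer depends on the formula. It is a sum of at most $(k+1)N$ columns of $2W$. Filling up with zero columns and averaging gives $s_\xi/(2k+2)\in\mathrm{conv}(W)$. □

### C.3 Proof of Theorem 4.5

We may assume $\gamma<1/2$. Let $k$ be large, let $N=N(k)$, and take $m,n,\beta,\theta$ from Lemma 4.4. For an integer constant $D$ to be chosen, set

$$T=k^D,\qquad R=k^{\lceil D\alpha/4\rceil},\qquad H=\lceil12R/\beta\rceil,\qquad P=\Big\lfloor\frac T{H+2R}\Big\rfloor .$$

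Then $T^{\alpha/4}\le R\le kT^{\alpha/4}$ and $H+2R\le15R/\beta$. The quantities $m$, $n$, $1/\beta$ and $1/\theta$ are bounded by polynomials in $k$ that do not depend on $D$. Choose $D$ so that, for all large $k$,

$$m,n\le T^\gamma,\qquad H+2R\le T,\qquad\frac{\beta^2\theta}{240k}\ge2T^{-\gamma}.$$

Since $P\ge\beta T/(30R)$, this gives

$$\frac{P\beta\theta}8\ge2T^{1-\alpha/4-\gamma}. \tag{7}$$

For large $k$ we have $P<2^k$. Let $\xi_p\in\{0,1\}^k$ be the binary expansion of $p$. Draw a key, and run the test sequence with tests $s_{\xi_p}$, bits $b_p=F_{\mathsf{key}}(\xi_p)$ and the wall of Lemma 4.4. In any remaining rounds, keep the matrix fixed and let the opponent play the zero first column. These rounds have zero loss and nonpositive value.

By Lemma 3.5, each step changes the matrix by at most $R^{-2}\le T^{-\alpha/2}$. Hence $V_T\le T^{1-\alpha}$. The same lemma gives $\mathrm{Reg}_{[T]}\ge Y$ for every realization.

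Consider the following oracle algorithm. It queries $\xi_1,\dots,\xi_P$ to obtain the bits, draws the times $\tau_p$, and simulates the learner on the resulting feedback. By Lemma 3.5, this requires no knowledge of $W$. It then computes $Y\in[-2T,2T]$ and accepts with probability $(Y+2T)/(4T)$. The feedback is rational with polynomial bit length, and all sampling can be done with exponentially small error. Since $D$ is constant, the algorithm runs in time polynomial in $k$.

If the oracle is uniformly random, the bits are independent and uniform. The computation of $\mathbb E[Y]$ in Appendix B.3 uses only the feedback, so it gives $\mathbb E[Y]\ge P\beta\theta/8$.

By Assumption 4.3, replacing the oracle with $F_{\mathsf{key}}$ changes $\mathbb E[Y]$ by at most $4Tk^{-\omega(1)}$, which is below $1$ for large $k$. Together with (7), this yields

$$\mathbb E[\mathrm{Reg}_{[T]}]\ge2T^{1-\alpha/4-\gamma}-1\ge T^{1-\alpha/4-\gamma}.$$

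By averaging, fix the key and the times $\tau_p$. This fixes both sequences before play. □

### C.4 Proof of Proposition 4.6

Let $B=\lfloor T/(2S+4)\rfloor\ge T/(4S+8)$, and let

$$A_t=\pm\begin{pmatrix}1&1\\-1&-1\end{pmatrix},$$

with the sign flipping every $B$ rounds. Every value is $-1$, the opponent has no influence, and $V_T\le4T/B\le16(S+2)$.

Within each complete block of $2B$ rounds, pair each round $t$ of the first half with round $t+B$. Since $g_{t+B}=-g_t$, the pair has total loss at least $-\|x_{t+B}-x_t\|_1$. Each step of the strategy sequence lies inside at most $B$ pairs, so all pairs together have loss at least $-BS$. Fewer than $2B$ rounds remain, and each has loss at least $-1$. Therefore $\mathrm{Reg}_{[T]}\ge T-B(S+2)\ge T/2$. □
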